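# An Exact Entropy Law for All-to-All Leaky Integrate-and-Fire Networks with Exponential Synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

In a noiseless population of neurons, the initial voltage distribution produces firing rate fluctuations. Transport mean field theory approximates them for finite times but does not give their fate. We study this question for identical, all-to-all coupled leaky integrate-and-fire neurons with constant suprathreshold drive and a single-exponential synapse. The synaptic time constant is arbitrary, and the coupling may take any nonzero value below the runaway threshold.

In the infinite network, started in the excitation driven regime, we find an explicit entropy that decreases under inhibition and increases under excitation. Under inhibition, every bounded initial density converges weakly to the asynchronous state. For positive Lipschitz densities compatible with the reset, convergence holds in relative entropy. If the synapse also starts at equilibrium, a weighted time integral of the squared fluctuations equals the initial Kullback–Leibler divergence. For neither sign can the filtered rate keep fluctuating while the entropy stays bounded.

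A discrete entropy law holds in all sufficiently large finite networks. Under inhibition, every solution with distinct initial voltages converges exponentially to the splay state. Under excitation, for almost every initial condition, the shortest interval between spikes in each firing cycle tends to zero exponentially.

## Introduction

A population of tonically firing neurons replays its initial voltage distribution in its firing rate. Nicola and Campbell [1] recently built a mean field system on this observation, using transport solutions of the population density equation. Their approximation needs slow inputs, together with weak coupling or slow synapses. They point out that it deteriorates with time, because it cannot follow the population toward asynchrony, synchrony or partial synchrony.

For synapses of finite duration, the choice among these outcomes has mostly been studied by linearization, starting with Abbott and van Vreeswijk [2]. With exponential synapses, the asynchronous state of the infinite network is linearly stable under inhibition and unstable under excitation [3]. In finite networks its counterpart is the splay state, which has short-wavelength modes that mean field theory does not resolve [4–6]. Linear analysis cannot exclude other attractors, and synapses with a finite rise time do support partially synchronized states [7].

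Global results are known for instantaneous pulses. They include the Mirollo–Strogatz theorem [8] and contraction estimates for the continuum limit [9, 10]. For the noisy model with instantaneous inhibition, global relaxation was proved recently [11]. We know of no corresponding result for the synaptically filtered network of [1] at arbitrary coupling.

Here, we obtain such a result for the leaky neuron. The transport solution becomes exact when the phase is defined through the membrane-filtered current instead of the instantaneous one. The entropy of this phase, with two explicit corrections, is monotone at every coupling strength. We use this law to determine the long-time behaviour of inhibitory populations and to constrain that of excitatory ones. We then prove a version of the law for large finite networks.

## Results

### Background

We measure time in membrane time constants and put the reset at $0$ and the threshold at $1$. The network is

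$$
v_i'=-v_i+J,\qquad J=I+ws,\qquad \tau s'=-s+\nu,\qquad \nu=\frac1N\sum_n\delta(t-t_n). \tag{1}
$$

A neuron that reaches $1$ spikes and is reset to $0$. The $t_n$ are the spike times of the whole network. The population density equation, on $0<v<1$, is

$$
\partial_t\rho+\partial_v[(J-v)\rho]=0,\qquad \nu=(J-1)\rho(1,t)=J\rho(0,t),\qquad \tau s'=-s+\nu. \tag{2}
$$

It is solved along characteristics. Throughout we assume

$$I>1,\qquad \tau>0,\qquad w<1,\qquad w\ne0,\qquad s(0)\ge0.$$

In (1), the initial voltages are distinct points of $[0,1)$, since neurons with equal voltages never separate. In (2), the initial density $\rho_0$ is a bounded probability density and $J(0)>1$.

When $I+ws>1$, the firing period at frozen $s$ is

$$
T(s)=\int_0^1\frac{dv}{I+ws-v}=\log\frac{I+ws}{I+ws-1}.
$$

The function $sT(s)$ has derivative $\int_0^1(I-v)(I+ws-v)^{-2}dv>0$. It increases from $0$ to $1/w$ if $w>0$, and to $\infty$ if $w<0$. Thus $w<1$ is exactly the condition for $s_*T(s_*)=1$ to have a solution, which is then unique. The asynchronous density and the Kullback–Leibler divergence from it are

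$$
\rho_{AS}(v)=\frac{s_*}{I+ws_*-v},\qquad H(t)=\int_0^1\rho\log\frac{\rho}{\rho_{AS}}\,dv .
$$

We add one variable, the synaptic activity filtered by the membrane:

$$
r'=s-r,\qquad U=I+wr,\qquad\text{so that}\qquad U'=J-U .
$$

In (2) we take $r(0)=s(0)$. In (1), any $r(0)\ge0$ with $U(0)>1$ will do. Define

$$
K=\int_0^1\rho\log\frac{(U-v)\rho}{s_*}\,dv,\qquad
L=K+\tau\int_r^s[T(x)-T(r)]\,dx+\int_{s_*}^r xT'(x)\,dx. \tag{3}
$$

If $s(0)=s_*$, then $L(0)=H(0)$.

**Theorem 1 (entropy law).** *System (2) has a unique global solution. It satisfies $J>1$ and*

$$
\frac{dL}{dt}=w\,(s-r)^2\,W(s,r),\qquad
W=\int_0^1\Big(\tau+\frac{I-v}{J-v}\Big)\frac{dv}{(U-v)^2}>0. \tag{4}
$$

Call $\rho_0$ *regular* if it is Lipschitz, strictly positive on $[0,1]$, and satisfies $J(0)\rho_0(0)=(J(0)-1)\rho_0(1)$.

**Theorem 2 (infinite network).**

*(a) If $w<0$, then $s(t)\to s_*$, and the distribution function of $\rho(\cdot,t)$ converges uniformly to that of $\rho_{AS}$.*

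*(b) If $w<0$ and $\rho_0$ is regular, then $H(t)\to0$ and $L(t)\to0$. In particular, when $s(0)=s_*$,*

$$
|w|\int_0^\infty(s-r)^2\,W\,dt=\int_0^1\rho_0\log\frac{\rho_0}{\rho_{AS}}\,dv. \tag{5}
$$

*(c) If $0<w<1$, then either $H(t)\to\infty$ or the convergence in (a) holds. If moreover $\rho_0$ is regular and $L(0)>0$, then $\rho$ does not remain between two positive constants for all time.*

The condition $L(0)>0$ holds whenever $s(0)=s_*$ and $\rho_0\neq\rho_{AS}$. The entropy law also controls slowly varying inputs over unbounded times.

**Theorem 3 (slow inputs).** *Let $w<0$. In (2), replace $I$ by a $C^1$ function with $1<I_-\le I(t)\le I_+$ and $|I'|\le\epsilon$. There are $\epsilon_0,C>0$, depending only on $I_\pm,w,\tau$, such that for $\epsilon\le\epsilon_0$ every solution satisfies*

$$
\limsup_{t\to\infty}\frac1t\int_0^t\big|s(t')-s_*(I(t'))\big|^3dt'\le C\epsilon .
$$

A *splay state* of (1) is a periodic solution in which the neurons fire in turn at equal intervals. Convergence to it means that $s$ and the ordered voltages, sampled at the spike times, converge to their splay values.

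**Theorem 4 (finite networks).** *There is $N_0=N_0(I,w,\tau)$ such that, for $N\ge N_0$, network (1) has exactly one splay state up to relabelling and time shifts, and the following hold.*

*(a) If $w<0$, every solution with distinct initial voltages converges to it exponentially.*

*(b) If $0<w<1$, the initial data $(v_1,\dots,v_N,s)$ that converge to it form a Lebesgue null set. Every other solution with distinct initial voltages satisfies*

$$
\min_{n\le j<n+N}(t_{j+1}-t_j)\le Ce^{-cn}\quad\text{for all }n,
$$

*with constants $c,C>0$ that may depend on $N$ and on the solution.*

### Derivation of the Entropy Law

Put

$$
a(t)=Ue^t,\qquad b(t)=(U-1)e^t,\qquad\text{so that}\qquad a'=Je^t,\qquad b'=(J-1)e^t .
$$

Between its spikes, a neuron keeps its *label* $y=(U-v)e^t$ constant. It fires when $b$ reaches its label, and its new label is the current value of $a$. A neuron reset at time $t$ therefore fires next at the first time $t^+$ with

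$$
(U(t^+)-1)e^{t^+}=U(t)e^t. \tag{6}
$$

We call $[t,t^+]$ a *cycle*. This change of variables is classical for the forced leaky neuron [12]. Related forms appear in the noise-free population equation of [13] and in [11].

While $J>1$, equation (2) says that the density of labels, $m(y)$, does not depend on time:

$$
\rho(v,t)=e^t\,m\big((U-v)e^t\big),\qquad \nu=m(b)\,b'=m(a)\,a'. \tag{7}
$$

Here $m(y)=\rho_0(U(0)-y)$ on $[b(0),a(0)]$. For constant current, (7) is the transport solution of [1].

**Proof of Theorem 1.** Let $M(y)=\int_{b(0)}^y m$. The pair $(b,\ \tau s-M(b))$ solves

$$b'=(J-1)e^t,\qquad (\tau s-M(b))'=-s.$$

This system is Lipschitz while $b$ lies in the range where $m$ is known. The relation $m(a)=m(b)(J-1)/J$ then extends $m$ by one cycle without increasing its supremum. The Lipschitz constant of $M$ is thus the same at every step. Each cycle increases $b$ by at least $1$, so the construction continues uniquely as long as $J>1$.

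For $w>0$ we have $J\ge I$. For $w<0$,

$$\tau J'=I-J-|w|\nu,\qquad \nu\le\|\rho_0\|_\infty e^t(J-1),$$

so $J$ cannot reach $1$ in finite time. The solution is therefore global, and $U>1$ as well.

By (7), $K=\int_b^a m\log(ym/s_*)\,dy$. Only the endpoints depend on time, so almost everywhere

$$
K'=\nu\log\frac{U(J-1)}{(U-1)J}=\nu\,[T(r)-T(s)].
$$

Differentiate the other terms of (3) and use $\tau s'=\nu-s$ and $r'=s-r$. The flux cancels, leaving

$$
L'=-s\,[T(s)-T(r)]+rT'(r)(s-r)-\tau T'(r)(s-r)^2. \tag{8}
$$

Now substitute

$$
T(s)-T(r)=-\int_0^1\frac{w(s-r)\,dv}{(J-v)(U-v)},\qquad T'(r)=-\int_0^1\frac{w\,dv}{(U-v)^2}.
$$

Since $s(U-v)-r(J-v)=(s-r)(I-v)$, this gives (4). ∎

The remaining proofs use the following bounds, which are proved in Materials and Methods.

**Lemma 1.** *In (1), the neurons fire one at a time in a fixed cyclic order. The values $b_n=b(t_n)$ increase strictly, and $b_{n+N}=a_n:=a(t_n)$. In both (1) and (2), the total flux over a cycle is $1$.*

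*There are $c,C>0$, depending only on $I,w,\tau$, such that every solution of (2), and of (1) with $N$ large, satisfies after a transient*

$$c\le s,r\le C,\qquad U\ge1+c,\qquad c\le t^+-t\le C.$$

*In (1) we also have $J\ge1-C/N$ after the first spike.*

Below, $c$ and $C$ denote positive constants that may change from line to line.

### Decay of the Firing Rate Fluctuations

We prove Theorem 2(a) and the first statement of 2(c).

By Lemma 1, $W\ge c$ and $L-H$ is bounded for large $t$. For the latter, note that $T$ is integrable up to its logarithmic singularity. Since $H\ge0$, the function $L$ is bounded below. If $w>0$ and $L$ is unbounded, then $H\to\infty$ by monotonicity. In every other case $L$ is bounded, and (4) gives

$$\int^\infty p^2\,dt<\infty,\qquad p:=s-r.$$

Since $\nu\ge0$, we have $p'\ge-C$. A positive value $p(t)$ therefore keeps at least half its size for a time $c|p(t)|$ after $t$. A negative value does the same before $t$. Hence

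$$
|p(t)|^3\le C\int_{t-1}^{t+1}p^2\,dt', \tag{9}
$$

and $p\to0$.

Let $P(t)=\sup_{[t,t^+]}|p|$. On this cycle, $r$ and $s$ both equal $r(t)+O(P)$. Integrating the synaptic equation over the cycle and using (6) gives

$$
1=r(t)(t^+-t)+O(P),\qquad t^+-t=T(r(t))+O(P).
$$

Thus $rT(r)=1+O(P)$. The derivative of $rT(r)$ is bounded below by a positive constant, so

$$
|s(t)-s_*|\le CP(t). \tag{10}
$$

It follows that $s,r\to s_*$.

The mass in $[v,1]$ at time $t$ is $\int_t^{t'}\nu$, where $b(t')=(U(t)-v)e^t$. With $J_*=I+ws_*$, this mass equals

$$
\int_t^{t'}s+\tau[s(t')-s(t)]=s_*\log\frac{J_*-v}{J_*-1}+o(1)=\int_v^1\rho_{AS}+o(1),
$$

uniformly in $v$. ∎

### The Fluctuation Sum Rule

Weak convergence would still allow entropy to survive in ever finer oscillations of the density. We exclude this by showing that a Fisher-type information grows at most linearly. This proves Theorem 2(b) and the rest of 2(c).

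Let $\rho_0$ be regular. Assume either that $w<0$, or that $w>0$ and $\rho$ stays between two positive constants. In both cases $L$ is bounded, so $s,r\to s_*$ and $\int^\infty p^2<\infty$. We show that $L\to0$. Times are taken large, and constants may depend on the solution.

**Step 1: linear growth.** By (7) and regularity, $m$ and $\nu$ are positive and locally Lipschitz. Put

$$
\ell(y)=\log\frac{ym(y)}{s_*},\qquad
\lambda(t)=\ell(b(t))=\log\frac{\nu\,(U-1)}{s_*(J-1)}=\log\frac{\nu}{s_*}+o(1).
$$

Changing variables from $y$ to the firing time gives

$$
K(t)=\int_t^{t^+}\nu\lambda\,dt',\qquad
\Phi(t):=\int_{b(t)}^{a(t)}\frac{\ell_y^2}{m}\,dy=\int_t^{t^+}\frac{(\lambda')^2}{\nu}\,dt'. \tag{11}
$$

Since $K$ is bounded, the integral of $\nu|\log\nu|$ over a cycle is bounded.

We have $\ell(a(t))=\lambda+\alpha$ with $\alpha=T(r)-T(s)$. Moreover,

$$
2\lambda+\alpha=2\log\frac{\nu}{s_*}+\gamma,\qquad \alpha'=A-B\nu,
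$$

where

$$
\gamma=\log\frac{T'(s)}{T'(r)},\qquad A=T'(r)\,p+\frac{sT'(s)}{\tau},\qquad B=\frac{T'(s)}{\tau}.
$$

Therefore

$$
\Phi'=\frac{(\lambda'+\alpha')^2-(\lambda')^2}{\nu}=\frac{A-B\nu}{\nu}\Big(\frac{2\nu'}{\nu}+\gamma'\Big).
$$

In the derivative of $\Psi=\Phi+2A/\nu+2B\log\nu$, the terms containing $\nu'$ cancel:

$$
\Psi'=\frac{2A'+A\gamma'}{\nu}-B\gamma'+2B'\log\nu. \tag{12}
$$

Because $s'=(\nu-s)/\tau$ and $r'=p$, each of $A',B',\gamma'$ is affine in $\nu$ with bounded coefficients. The part of $2A'+A\gamma'$ that does not contain $\nu$ tends to

$$
-\frac{s_*}{\tau^2}\big[2(1+\tau)T'(s_*)+3s_*T''(s_*)\big].
$$

For $w<0$ this is negative, since $T'>0$ and $T''>0$. Hence

$$\Psi'\le-\frac c\nu+C(1+\nu|\log\nu|).$$

Also $A\ge c$ and $0\le B\le C$, so $\Psi\ge\Phi-C$. Integrating from a large time $t_0$ yields

$$
\Phi(t)+\int_{t_0}^t\Big(\frac1\nu+\nu|\log\nu|\Big)dt'\le Ct. \tag{13}
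$$

For $w>0$, the flux lies between two positive constants, and (13) follows directly from (12).

**Step 2: the entropy vanishes.** By Cauchy–Schwarz, the oscillation of $\ell$ on $[b,a]$ is at most $\Phi^{1/2}$. Its mean against $m$ is $K$, which is bounded. With (11) and (13), this gives

$$
|\lambda(t)|\le C\sqrt t,\qquad \int_t^{2t}\frac{(\lambda')^2}{\nu}\le Ct^2 .
$$

From $\tau p'=\nu-s-\tau p$ we obtain $\nu p^2=\tau(p^3/3)'+(s+\tau p)p^2$, so $\int^\infty\nu p^2<\infty$. Integration by parts and Cauchy–Schwarz now give

$$
\Big|\int_t^{2t}(\nu-s-\tau p)\lambda\Big|
=\tau\Big|\,[p\lambda]_t^{2t}-\int_t^{2t}p\lambda'\Big|
\le C\sqrt t+Ct\Big(\int_t^{2t}\nu p^2\Big)^{1/2}=o(t).
$$

Replace $s+\tau p$ by $s_*$ and $\lambda$ by $\log(\nu/s_*)$. The error is $o(1)\int_t^{2t}(1+\nu+|\log\nu|)$, which is $o(t)$ by (13). Thus

$$
\int_t^{2t}(\nu-s_*)\log\frac{\nu}{s_*}=o(t).
$$

The integrand is nonnegative, so its integral tends to zero along some sequence of cycles going to infinity. Furthermore,

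$$
\nu\log\frac{\nu}{s_*}\le(\nu-s_*)\log\frac{\nu}{s_*}+\nu-s_*,\qquad
\int_t^{t^+}(\nu-s_*)=1-s_*(t^+-t)\to0 .
$$

By (11), $\liminf K\le0$. But $K$, $L$ and $H$ differ by $o(1)$, while $H\ge0$ and $L$ is monotone. Hence $L\to0$ and $H\to0$.

For $w<0$, integrating (4) gives (5). For $w>0$, $L$ is nondecreasing, so $L(0)\le0$. This completes the proof of Theorem 2. ∎

### Slowly Varying Inputs

We prove Theorem 3. Keep $U'=J-U$ and $U(0)=J(0)$, and define $r$ by $U=I(t)+wr$. Then $r'=p-I'/w$, and $\tau J'$ gains the term $\tau I'$. For small $\epsilon$, the construction of the solution and the proof of Lemma 1 are unchanged, with $I_\pm$ in place of $I$.

Define $L$ by (3), using the current value of $I$. Since $\partial_IT=T'/w$, the calculation leading to (4) now gives, after the transient,

$$
L'\le-|w|p^2W+C\epsilon\,(1+T(s)).
$$

If $|p|$ is small, then $J$ is close to $U\ge1+c$, and $T(s)\le C$. Otherwise $p^2W\ge cT(s)$. In both cases $T(s)\le C(1+p^2W)$, so for small $\epsilon$,

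$$L'\le-cp^2+C\epsilon.$$

As $L$ is bounded below, $\limsup t^{-1}\int_0^tp^2\le C\epsilon$. The argument for (10) now gives $|s-s_*(I(t))|\le C(P+\epsilon)$. By (9), $P(t)^3\le C\int_{t-1}^{t+C}p^2$. Averaging in time proves the theorem. ∎

### Finite Networks

Theorem 4 does not follow from the mean field limit, because each spike leaves a ripple in $s$. In particular, $s-r$ does not vanish even on the splay state. We remove the ripple separately on each interval between spikes.

Let $(s^{\rm per},r^{\rm per})$ be the periodic response to the train $N^{-1}\sum_{j\in\mathbb Z}\delta(t-jh)$. At a spike, $s^{\rm per}$ jumps by $1/(N\tau)$. The midpoint of this jump and the value of $r^{\rm per}$ there are

$$
\hat s(h)=\frac{\coth(h/2\tau)}{2N\tau},\qquad
\hat r(h)=\frac{\coth(h/2\tau)-\coth(h/2)}{2N(\tau-1)},
$$

with the limit taken when $\tau=1$. Put also

$$
\hat\omega=\hat s-\hat r,\qquad \hat\nu(h)=\frac{\coth(h/2)}{2N}.
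$$

We weaken the constants of Lemma 1 by a factor of two, so that its bounds also hold near any splay state. Fix a compact interval $\mathcal R\subset\{r>0:\ I+wr>1\}$, independent of $N$, whose interior contains $s_*$ and the range of $r$ allowed by these bounds. The following facts are proved in Materials and Methods.

**Lemma 2.** *For large $N$, with $C$ independent of $N$:*

*(i) We have $\hat\nu=\hat r+\tau\hat\omega$ and $0<\hat\omega<1/(2N\tau)$. The derivatives of $\hat r$ and $\hat\nu$ are negative, and that of $\hat\omega$ is positive. The function $\hat r$ has an inverse $k:(0,\infty)\to(0,\infty)$.*

*(ii) Let $\omega(r)=\hat\omega(k(r))$ and $\mu(r)=\hat\nu(k(r))=r+\tau\omega(r)$. For all $r\in\mathcal R$ and $h>0$,*

$$
|\omega'(r)|\le\frac CN,\qquad|\omega(r)-\hat\omega(h)|\le\frac CN\,|\hat\nu(h)-\mu(r)|.
$$

*(iii) The equation $Nk(r)=T(r)$ has exactly one root $r_*\in\mathcal R$, and this root is simple. The spike train with spacing $h_*=k(r_*)$ is a splay state.*

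**Proof of Theorem 4.** We work where the bounds of Lemma 1 hold. In Steps 1–3, all constants are independent of $N$.

**Step 1: the discrete entropy.** Write $r_n=r(t_n)$ and $h_n=t_{n+1}-t_n$. Let $s_n$ be the midpoint of the jump of $s$ at $t_n$. Define the phase gaps and their entropy by

$$
x_j=\log\frac{b_{j+1}}{b_j}>0,\qquad K_n=-\frac1N\sum_{j=n}^{n+N-1}\log\sinh\frac{x_j}{2}.
$$

Since $b_{n+N}=a_n$, these $N$ gaps sum to $T(r_n)$.

Let $\bar s$ be the mean of $s$ on $[t_n,t_{n+1}]$ with weight $e^t$, and write $h=h_n$. Then

$$
r_{n+1}=e^{-h}r_n+(1-e^{-h})\bar s,\qquad \log\frac{a_{n+1}-a_n}{b_{n+1}-b_n}=T(\bar s).
$$

Here $I+w\bar s>1$, because $b_{n+1}>b_n$.

Put $\sigma=\operatorname{sign}w$ and $\varphi=-\sigma T$. The function $\varphi$ is increasing. It is convex if $w<0$ and concave if $w>0$. Using $2\sinh(x_j/2)=(b_{j+1}-b_j)/\sqrt{b_jb_{j+1}}$, we obtain the exact identity

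$$
\sigma(K_{n+1}-K_n)=\frac1N\Big[\varphi(\bar s)-\frac{\varphi(r_n)+\varphi(r_{n+1})}2\Big]. \tag{14}
$$

**Step 2: removing the ripple.** On $(t_n,t_{n+1})$, take the periodic response with spacing $h=h_n$ and set

$$
\tilde s=s-s^{\rm per}(t-t_n)+\hat s(h),\qquad \tilde r=r-r^{\rm per}(t-t_n)+\hat r(h).
$$

These functions satisfy

$$
\tau\tilde s'=\hat s(h)-\tilde s,\qquad \tilde r'=\tilde s-\hat\omega(h)-\tilde r. \tag{15}
$$

Their values at the two ends are $(s_n,r_n)$ and $(s_{n+1},r_{n+1})$, so they join continuously across spikes. They differ from $(s,r)$ by $O(1/N)$. In particular, $\tilde r\in\mathcal R$.

Define

$$
g(p,r)=\begin{cases}\varphi'(r)\,p,&w<0,\\ \varphi(r+p)-\varphi(r),&w>0.\end{cases}
$$

We claim that

$$
\sigma(K_{n+1}-K_n)\ge\int_{t_n}^{t_{n+1}}\Big[\hat\nu(h)\,g(\tilde r',\tilde r)-\frac CN(\tilde r')^2\Big]dt. \tag{16}
$$

For $w<0$, convexity gives

$$
\varphi(\bar s)\ge\frac{e^h\varphi(r_{n+1})-\varphi(r_n)}{e^h-1}
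=\frac{\varphi(r_n)+\varphi(r_{n+1})}2+N\hat\nu(h)\,[\varphi(r_{n+1})-\varphi(r_n)], \tag{17}
$$

and (16) follows from (14).

For $w>0$, note that $\bar s$ is the mean of $\tilde r+\tilde r'$ against the probability density $\pi(t)=e^{t-t_n}/(e^h-1)$. Write

$$
\varphi(\tilde r+\tilde r')=\varphi(\tilde r)+\varphi'(\tilde r)\tilde r'-E,\qquad 0\le E\le C(\tilde r')^2 .
$$

Jensen's inequality gives (17) with $\int\pi E\,dt$ subtracted on the right. Now $\pi/N\le\hat\nu(h)+1/(2N)$ and $\varphi'(\tilde r)\tilde r'-E=g(\tilde r',\tilde r)$. This proves (16).

**Step 3: the discrete entropy law.** In the rest of this proof, let

$$
p=\tilde s-\omega(\tilde r)-\tilde r,\qquad \eta=\omega(\tilde r)-\hat\omega(h),\qquad \zeta=\hat\nu(h)-\mu(\tilde r).
$$

The functions $p$ and $\eta$ are bounded. Both $\eta$ and $\zeta$ have the sign of $k(\tilde r)-h$, so Lemma 2(ii) gives

$$
\eta^2\le\frac CN\,\zeta\eta. \tag{18}
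$$

Using $\hat\nu=\hat r+\tau\hat\omega$, equations (15) become

$$
\tilde r'=p+\eta,\qquad \tau p'=\zeta-(1+\tau)p-\eta-\tau\omega'(\tilde r)(p+\eta). \tag{19}
$$

The analogue of the two corrections in (3) is

$$
S(p,r)=\tau G(p,r)+\int_{r_*}^r\mu(x)\varphi'(x)\,dx,\qquad G(p,r)=\int_0^pg(x,r)\,dx.
$$

We have $g=\varphi'p+O(p^2)$, $G_r=O(p^2)$ and $\mu(r)=r+O(1/N)$. Differentiating $S(p,\tilde r)$ with (19), and suppressing the argument $\tilde r$, gives

$$
\hat\nu(h)\,g(p+\eta)-\frac{dS}{dt}
=\Big\{\hat\nu(h)\,[g(p+\eta)-g(p)]-\mu\varphi'\eta\Big\}+D+O\Big(|p\eta|+\frac{p^2}N\Big), \tag{20}
$$

where

$$
D=\big(\tilde r+(1+\tau)p\big)\,g(p)-\tilde r\varphi'p-\tau pG_r .
$$

To bound the braces, write $\hat\nu(h)=\mu+\zeta$ and apply the mean value theorem. Between $p$ and $p+\eta$, the derivative $g_p$ is at least $c$ and equals $\varphi'+O(|p|+|\eta|)$. The braces are therefore at least $c\zeta\eta-C(|p\eta|+\eta^2)$.

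Next we show that $D\ge cp^2$. If $w>0$, then $G_r=g-\varphi'p$, and $D$ is the right side of (8) at $(s,r)=(\tilde r+p,\tilde r)$. Hence $D=wp^2W\ge cp^2$.

If $w<0$, then

$$D=p^2\Big[(1+\tau)\varphi'-\frac\tau2\varphi''p\Big].$$

Put $\tilde U=I+w\tilde r$. The integral formula for $T$ gives $0<\varphi''\le2|w|\varphi'/(\tilde U-1)$. Lemma 1 gives

$$|w|p=\tilde U-J+O(1/N)\le\tilde U-1+C/N.$$

Thus $\varphi''p/2\le(1+C/N)\varphi'$, and $D\ge(1-C/N)\varphi'p^2$.

By (18) and Young's inequality, all error terms in (16) and (20) are absorbed once $N\ge N_0$. The quantity

$$L_n=K_n-\sigma S(p(t_n),r_n)$$

therefore satisfies

$$
\sigma(L_{n+1}-L_n)\ge c\int_{t_n}^{t_{n+1}}(p^2+\zeta\eta)\,dt\ge0. \tag{21}
$$

**Step 4: entropy production controls the distance to the splay state.** Fix $N\ge N_0$. Constants may now depend on $N$. Let

$$e_n=|s_n-\hat s(h_n)|+|r_n-\hat r(h_n)|.$$

We first show that the integral in (21) is at least $c\min(1,e_n^2)$.

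If $h\le\frac12\min_{\mathcal R}k$, then $\eta\ge c$ and $\zeta\ge c/h$, so the integral is at least $c$. Otherwise $h$ lies in a compact subset of $(0,\infty)$. By Lemma 2(i), the quantities $|\eta|$, $|\zeta|$ and $|\tilde r-\hat r(h)|$ are then all comparable to $|h-k(\tilde r)|$. Since

$$\tilde s-\hat s(h)=p+\eta+\tilde r-\hat r(h),$$

the integrand controls the squared norm of $(\tilde s-\hat s(h),\,\tilde r-\hat r(h))$. By (15), this vector solves a fixed homogeneous linear system. Its norm is therefore comparable to $e_n$ throughout the interval, which proves the bound.

Use the coordinates

$$z_n=(x_n,\dots,x_{n+N-1},s_n).$$

They determine $r_n$ through $\sum x_j=T(r_n)$, and then the ordered voltages through their labels. The splay state of Lemma 2 is $z_*=(h_*,\dots,h_*,\hat s(h_*))$.

Suppose that $\bar e=\max_{n\le j<n+N}e_j$ is small. For these $j$, (15) gives $r_{j+1}-r_j=O(\bar e)$. Hence $h_j=k(r_n)+O(\bar e)$ and

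$$
x_j=h_j+\log\frac{U(t_{j+1})-1}{U(t_j)-1}=k(r_n)+O(\bar e).
$$

Summing gives $T(r_n)=Nk(r_n)+O(\bar e)$. By Lemma 2(iii), $r_n=r_*+O(\bar e)$, and so $z_n=z_*+O(\bar e)$. Adding (21) over $N$ intervals, we conclude that

$$
\sigma(L_{n+N}-L_n)\ge c\min\big(1,|z_n-z_*|^2\big). \tag{22}
$$

On any splay state $L_n$ is bounded, so (22) identifies that state with $z_*$. This proves uniqueness.

Finally, $L_n=L(z_n)$ for a function $L$ that is smooth near $z_*$, and its gradient vanishes at $z_*$. Indeed, the derivative of $K_n$ in each $x_j$ is $-\hat\nu(h_*)$ there. The term $\int_{r_*}^r\mu T'$ contributes $\mu(r_*)=\hat\nu(h_*)$, and $G=O(p^2)$ contributes nothing. Thus $\Lambda_n=L_n-L(z_*)$ satisfies

$$
|\Lambda_n|\le C|z_n-z_*|^2\quad\text{near }z_*. \tag{23}
$$

**Step 5: inhibition.** Here $L_n$ is nonincreasing. It is bounded below, because $x_j\le T(r_n)\le C$ and $S$ is bounded. By (22), $z_n\to z_*$, so $\Lambda_n$ decreases to $0$. For large $n$, (22) and (23) give

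$$
\Lambda_n\le C|z_n-z_*|^2\le C'(\Lambda_n-\Lambda_{n+N}).
$$

Both $\Lambda_n$ and $|z_n-z_*|$ therefore decay exponentially. This proves (a).

**Step 6: excitation.** Here $L_n$ is nondecreasing. If it is bounded, then $z_n\to z_*$ by (22). Otherwise $z_n$ eventually stays outside a neighbourhood of $z_*$, and (22) gives $K_n\ge cn-C$. The smallest of the $N$ gaps is then at most $Ce^{-cn}$. Since $(\log b)'=(J-1)/(U-1)\ge c$, we have $h_j\le Cx_j$. This is the bound in (b).

It remains to show that convergence to $z_*$ has measure zero. Since $J\ge I>1$, the flow is transverse to both reset and threshold. The spike map $z_n\mapsto z_{n+1}$ is therefore a smooth local diffeomorphism.

Start from $z_0=z_*+\epsilon(1,-1,0,\dots,0)$. This changes neither $r$ nor $p$, and $-\log\sinh$ has positive second derivative, so $\Lambda_0\ge c\epsilon^2$. While the orbit stays near $z_*$, (22) and (23) give $\Lambda_{n+N}\ge(1+c')\Lambda_n$ for some $c'>0$. Hence, for each fixed $j$ and all small $\epsilon$,

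$$|z_{jN}-z_*|^2\ge c\,(1+c')^j\epsilon^2.$$

Letting $\epsilon\to0$ and then $j\to\infty$ shows that the derivative of the spike map at $z_*$ has spectral radius greater than one.

We now apply the centre-stable manifold theorem [14, Theorem III.7]. For a fixed point of a smooth local diffeomorphism with an eigenvalue outside the unit circle, it states that all forward orbits staying in a small neighbourhood lie in a $C^1$ submanifold of positive codimension. The states converging to $z_*$ lie in the countably many preimages of this submanifold, so they form a null set.

For each ordering of the voltages, transversality makes the map $(v(0),s(0),r(0))\mapsto z_1$ a submersion. The corresponding set of initial data is therefore null. Convergence does not depend on $r(0)$, so Fubini's theorem completes the proof. ∎

## Discussion

For the leaky network, the long-time question raised in [1] has an answer that does not require weak coupling or slow synapses. Inhibition of any strength erases the initial voltage distribution. The sum rule (5) measures this process exactly. For regular densities, with the synapse started at equilibrium, the weighted integral of the squared fluctuations is the initial Kullback–Leibler divergence divided by $|w|$. Under slow inputs, Theorem 3 shows that the asynchronous rate of an inhibitory population is accurate in long-time average, whatever the bounded initial density.

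Excitation produces entropy instead. As a result, the partially synchronized states of [7], in which a bounded density sustains a rate oscillation, cannot occur with exponential synapses for either sign of coupling. Theorem 4 shows that large finite networks behave in the same way, including in the short-wavelength modes that the density equation does not see.

The results have limits. We have not computed $N_0$, and small networks are not covered. Under excitation we prove that spikes become exponentially close, but not that the whole network synchronizes, and the closest pair may change over time. The proofs use the linear leak and the instantaneous rise of the synapse. Some restriction on the synapse is necessary, since a finite rise time changes the stability of the asynchronous state [2, 7]. Whether other neuron models, or the two-population networks of [1], admit an entropy law remains open.

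## Materials and Methods

### Proof of Lemma 1

In (1), the initial labels are distinct points of $(b(0),a(0)]$. A neuron fires when $b$ first reaches its label, so the smallest label fires first. By induction, $b_n$ increases strictly, and each new label $a_n=b_n+e^{t_n}$ exceeds $a(0)$ and all earlier labels. The firing order is therefore cyclic, and $b_{n+N}=a_n$. Each half-open cycle contains $N$ spikes and so carries flux $1$. In (2), the flux over a cycle is $\int_{b(t)}^{a(t)}m=1$. For (2), "neuron" below means a characteristic.

If $w<0$, then $J\le I$, and every cycle lasts at least $T(0)$. The flux per unit time is then bounded, so eventually $s\le C$. If $w>0$, the mean voltage $\bar v$ lies in $[0,1]$ and satisfies

$$
(\bar v+\tau s)'=I-\bar v-(1-w)s\le I+\frac{1-w}{\tau}-\frac{1-w}{\tau}(\bar v+\tau s).
$$

Again $s$ is bounded, and eventually $s\le C$. Since $v'\le J$, cycles then last at least $c$. In both cases spikes cannot accumulate. At least one spike occurs, since otherwise $J\to I>1$.

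Suppose a neuron reset at time $t$ has not fired before $t+d$. The flux in between is at most $1$, so $\int_t^{t+d}s\le1+\tau s(t)$. Integrating $v'\ge J-1$ gives

$$1\ge(I-1)d-|w|(1+\tau s(t)).$$

Thus every cycle is finite, and eventually has length at most $C$. Every late interval of length $2C$ contains a whole cycle, so $s\ge e^{-2C/\tau}/\tau$. The bounds on $r$ follow from $r'=s-r$.

Labels are positive, so $U>1$ at firing times. By (6), $U-1\ge e^{-C}$ at all late firing times. In (2), every late time is a firing time. In (1), $J\ge1$ just before a spike, since a voltage reaches $1$ from below. The current then jumps by $w/(N\tau)$ and relaxes toward $I$. Hence $J\ge1-C/N$, and $U'=J-U$ gives $U-1\ge e^{-2C}-C/N$ between spikes. ∎

### Proof of Lemma 2

The identity $\hat\nu=\hat r+\tau\hat\omega$ follows from the definitions. Let $\langle\cdot\rangle$ denote the average over $\theta$ uniformly distributed between $1$ and $1/\tau$, and let $q(x)=x\coth x$. Then

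$$
\hat\omega(h)=\frac{\langle q'(\theta h/2)\rangle}{2N\tau},\qquad
Nh\,\hat r(h)=\chi(h):=\frac1\tau\Big\langle\frac{(h/2)^2}{\sinh^2(\theta h/2)}\Big\rangle .
$$

The function $q'$ increases from $0$ to $1$, and $q''=2(x\coth x-1)/\sinh^2x$ is positive and bounded. The function $\chi$ is smooth, independent of $N$, and decreasing for $h>0$, with $\chi(0)=1$. This proves (i).

It also gives $k\le1/(Nr)$ and $|k'|\le k/r$, so $k$ and $k'$ are $O(1/N)$ on $\mathcal R$. Moreover,

$$
|\hat\omega(h)-\hat\omega(k)|\le\frac CN\min(1,|h-k|),
$$

while

$$
|\hat\nu(h)-\hat\nu(k)|=\frac{|e^h-e^k|}{N(e^h-1)(e^k-1)}\ge\frac{1-e^{-|h-k|}}{N(e^k-1)}\ge c\min(1,|h-k|).
$$

These estimates prove (ii).

The equation $Nk(r)=T(r)$ is equivalent to $\chi(k(r))=rT(r)$. As $N\to\infty$, the left side tends to $1$ in $C^1(\mathcal R)$. The right side has positive derivative and equals $1$ at $s_*$. For large $N$ there is therefore exactly one root, and it is simple.

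For the periodic response with spacing $h_*$, the identity $Nh_*=T(r_*)$ says that $b_{n+N}=a_n$. Between spikes, $J$ relaxes monotonically toward $I>1$, so $b$ either increases, or first decreases and then increases. It therefore reaches $b_{n+1}>b_n$ for the first time at $t_{n+1}$. The periodic train is thus a solution of (1), which proves (iii). ∎
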